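# Is Bisector-Aligned Phase Shift Keying Always Optimal for Channels with Phase-Quantized Output?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bernardo, Zhu and Evans states that $2^b$-phase shift keying (PSK), with its symbols on the sector bisectors, achieves the capacity of the complex Gaussian channel with $b$-bit phase quantization for every $b$ and every signal-to-noise ratio (SNR) $P'$. We show that this theorem is false at full strength. For almost every $P'>0$, there are infinitely many $b$ for which moving the symbols to the sector boundaries strictly increases the rate. The gain is exponentially small in $2^b$, and our proof does not supply an explicit $b$. We also give short, self-contained proofs of two corrected statements. The original conclusion holds if $b\le2$ or $P'\sin^2(\pi/2^b)\ge5$. For all $b$ and $P'>0$, a mixture of at most two rotated $2^b$-PSK inputs achieves capacity.

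## I. Introduction

A receiver that keeps only a few bits of the phase of each sample can be built from one-bit comparators and needs no gain control [1]. Since the quantizer divides the plane into equal sectors, the natural input places one symbol in the middle of each sector. The question is whether this input is exactly optimal.

For the coarsest quantizers it is. Singh, Dabeer and Madhow [2] proved that antipodal signaling is optimal with a one-bit output, and Krone and Fettweis [3] obtained the corresponding result for QPSK. Gursoy [4] studied the low-SNR rates of general PSK with hard decisions. Bernardo, Zhu and Evans [5, Theorem 1], [6, Theorem 1] then stated that bisector-aligned $2^b$-PSK is optimal for all $b$ and all SNRs. Their argument uses symmetrization, convexity in the power, weak differentiability, a Kuhn–Tucker condition and Dubins' theorem.

Our aim was to simplify that proof. **No proof at full strength is possible, because the statement is false.** Theorem 2 below disproves it by comparing two PSK inputs of equal power. We know of no earlier counterexample. Theorem 1 gives what we can prove in its place: an exact capacity formula for all parameters, and the original conclusion when $b\le2$ or $P'\sin^2(\pi/2^b)\ge5$. Its proof needs only a supporting line and calculus. No lemma of [5] or [6] is assumed.

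Several ideas are borrowed. The reduction to conditional entropy by symmetry appears in [5], and our supporting line is the sufficient half of the Kuhn–Tucker condition in [6]. The reduction to two mixture components is a standard convexity argument (see [7]). The treatment of $b\le2$ follows the convexity approach of [2]. The counterexample rests on the classical principle that the error of an equally spaced sum of a periodic analytic function is governed by its nearest complex singularities [8].

## II. System Model

The receiver quantizes the phase of $Z=g_{\rm LoS}X+N$, where $N\sim\mathcal{CN}(0,\sigma^2)$, $\mathbb E|X|^2\le P$, and the constant $g_{\rm LoS}$ is known at both ends. Put
$$M=2^b,\qquad a=\frac{\pi}{M},\qquad U=\frac{g_{\rm LoS}}{\sigma}X,\qquad P'=\frac{|g_{\rm LoS}|^2}{\sigma^2}P .$$
We assume $b\ge1$ and $P'>0$. The output is $Y=y\in\{0,\dots,M-1\}$ when $2ay-\pi\le\angle Z<2a(y+1)-\pi$. The capacity $C$ is the supremum of $I(U;Y)$ subject to $\mathbb E|U|^2\le P'$. We work in nats, so $b$ bits equal $\ln M$.

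Let $U=\sqrt\alpha\,e^{j\theta}$. Integrating the Gaussian density along rays shows that $\angle Z-\theta$ has density $p_\alpha/(2\pi)$, where
$$p_\alpha(\phi)=e^{-\alpha}G(\sqrt\alpha\cos\phi),\qquad G(z)=\int_0^\infty 2t\,e^{-t^2+2tz}\,dt. \tag{1}$$
The transition probabilities are therefore
$$W_y(\alpha,\theta)=\frac1M F\big((2y+1)a-\pi-\theta\big),\qquad F(\phi)=\frac1{2a}\int_{-a}^{a}p_\alpha(\phi+s)\,ds. \tag{2}$$
Write $H(\alpha,\theta)=-\sum_yW_y\ln W_y$. By the symmetries of the quantizer, $H$ is even and $2a$-periodic in $\theta$.

Let $\mathrm{PSK}(\alpha,\theta)$ denote the uniform distribution on the $M$ points $\sqrt\alpha\,e^{j(\theta+2ka)}$. A rotation by $2a$ permutes the sectors cyclically. Hence this input makes $Y$ uniform, and its rate is $\ln M-H(\alpha,\theta)$. Its symbols lie on the bisectors if $\theta=a$ and on the boundaries if $\theta=0$. The theorem of [5] says that $\mathrm{PSK}(P',a)$ is always optimal, that is,
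$$C=\ln M-H(P',a). \tag{3}$$

The function $G$ is entire and satisfies
$$zG'(z)=(1+2z^2)G(z)-1, \tag{4}$$
$$G(z)-G(-z)=2\sqrt\pi\,z\,e^{z^2}. \tag{5}$$
To obtain (4), put $K(z)=\int_0^\infty e^{-t^2+2tz}dt$ and differentiate the identity $G=1+2zK$, using $K'=G$. The left side of (5) is the integral in (1) taken over the whole real line.

## III. Capacity-Achieving Inputs via a Supporting Line

Every converse in this section follows from one observation.

**Lemma 1.** *Let $L$ be a nonincreasing affine function with $H(\alpha,\theta)\ge L(\alpha)$ for all $\alpha\ge0$ and all $\theta$. Then $C\le\ln M-L(P')$.*

*Proof.* Every admissible input has $H(Y)\le\ln M$ and $H(Y|U)\ge L(\mathbb E|U|^2)\ge L(P')$. ∎

We apply it first to arbitrary parameters, then to $b\le2$, and finally to high SNR.

### A. Optimality of a mixture of two PSK inputs

Let $m(\alpha)=\min_\theta H(\alpha,\theta)$, and let $\check m$ be the greatest convex minorant of $m$ on $[0,\infty)$.

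**Proposition 1.** *The capacity is $\ln M-\check m(P')$. It is achieved by a mixture of at most two inputs of the form $\mathrm{PSK}(\alpha,\theta)$.*

*Proof.* The function $m$ is continuous and positive, and $m(\alpha)\le H(\alpha,a)\to0$ as $\alpha\to\infty$. For small $\varepsilon>0$, the line $\varepsilon(2P'-\alpha)$ lies below $m$, so $\check m(P')>0$. Let $L$ be a supporting line of $\check m$ at $P'$. Its slope is negative, because $L(P')>0$ and $L\le m\to0$. Lemma 1 gives the upper bound on $C$.

The nonnegative function $m-L$ grows linearly at infinity. It vanishes at some $\alpha_1\le P'$ and at some $\alpha_2\ge P'$. Otherwise, for small $\varepsilon,\delta>0$ and one choice of sign, the line $L(\alpha)+\varepsilon\big(\delta\pm(\alpha-P')\big)$ would lie below $m$ and exceed $\check m$ at $P'$.

Choose $\theta_i$ with $H(\alpha_i,\theta_i)=m(\alpha_i)$, and mix the inputs $\mathrm{PSK}(\alpha_i,\theta_i)$ so that the mean power is $P'$. Then $Y$ is uniform and $H(Y|U)=L(P')=\check m(P')$. ∎

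### B. Optimality of the bisectors for one and two bits

Let $Q$ be the standard normal tail function and $h_2$ the binary entropy, and put $\chi(x)=h_2(Q(\sqrt{2x}))$. The sector boundaries form $M/2$ lines through the origin. Observing $Y$ is almost surely equivalent to observing on which side of each line $Z$ falls. For a line at distance $d$ from $U$, this bit has entropy $\chi(d^2)$. Hence
$$\chi(\alpha\sin^2\theta)\le H(\alpha,\theta)\le\sum_{k=0}^{M/2-1}\chi\big(\alpha\sin^2(\theta+2ka)\big). \tag{6}$$
For $b\le2$ the bits are independent, so the upper bound is an equality.

**Lemma 2.** *The function $\chi$ is decreasing and convex on $[0,\infty)$.*

*Proof.* Let $\gamma$ be the standard normal density. Since $Q(s)/\gamma(s)=\int_0^\infty e^{-v^2/2-sv}dv$, the function
$$B(s)=\frac{Q(s)Q(-s)}{\gamma(s)^2}=\int_0^\infty\!\!\int_0^\infty e^{-(v^2+w^2)/2}\cosh\big(s(v-w)\big)\,dv\,dw$$
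increases for $s\ge0$. The derivative of $\ln\big(Q(-s)/Q(s)\big)$ is $1/(\gamma(s)B(s))$. With $s=\sqrt{2x}$, it follows that
$$-\chi'(x)=\frac{\gamma(s)}{s}\ln\frac{Q(-s)}{Q(s)}=\int_0^1\frac{e^{-(1-t^2)s^2/2}}{B(ts)}\,dt .$$
This is positive and decreasing in $s$. ∎

**Proposition 2.** *Equation (3) holds for $b\le2$.*

*Proof.* For $b=1$, we have $H(\alpha,\theta)=\chi(\alpha\sin^2\theta)\ge\chi(\alpha)$. For $b=2$,
$$H(\alpha,\theta)=\chi(\alpha\sin^2\theta)+\chi(\alpha\cos^2\theta)\ge2\chi(\alpha/2).$$
In each case the lower bound equals $H(\alpha,a)$ and is convex and decreasing. Apply Lemma 1 to its tangent at $P'$. ∎

### C. Optimality of the bisectors at high SNR

Let $b\ge3$. By symmetry it suffices to consider $0\le\theta\le a$. Define
$$\mathcal K=\{(\alpha,\theta):\ 0\le\theta\le a,\ \ \alpha\sin^2\theta\ge3/2\}.$$
We use the tabulated bounds $0.041<Q(\sqrt3)<0.042$ and $Q(\sqrt8)<0.00234$.

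**Lemma 3.** *On $\mathcal K$, both $\partial_\theta^2H$ and $\partial_\alpha^2H$ are nonnegative.*

*Proof.* Let a dot denote differentiation in either one of the two variables. Fix an output phase $\psi$ outside the sector $[0,2a)$, and put
$$\phi=\psi-\theta,\qquad z=\sqrt\alpha\cos\phi,\qquad \ell=\ln p_\alpha(\phi)=-\alpha+\ln G(z).$$
We first show that
$$2\ddot\ell+\dot\ell^{\,2}\ge0. \tag{7}$$
The function $\mu=G'/G$ is positive and increasing on $\mathbb R$. Indeed, it is the mean of $2t$ under the density proportional to the integrand in (1), and $\mu'$ is the variance. Thus $\ddot\ell\ge\mu\ddot z$, where $\ddot z$ equals $-z$ or $-z/(4\alpha^2)$. This proves (7) when $z\le0$.

Suppose $z>0$. The angular distance from $\phi$ to $0$ then lies in $[\theta,\pi/2)$, so $\alpha\sin^2\phi\ge3/2$. By (4), $z\mu=2z^2+\rho$, where $\rho=1-1/G(z)$ lies in $(0,1)$ and increases with $z$.

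- In the variable $\theta$, we have $\dot\ell^{\,2}=\mu^2\alpha\sin^2\phi\ge\mu^2$. Since $\mu\ge2z$, also $\ddot\ell\ge-z\mu\ge-\mu^2/2$.
- In the variable $\alpha$, we have $\dot\ell=-\sin^2\phi+\rho/(2\alpha)\le-1/\alpha$. Since $\dot\rho\ge0$, also $\ddot\ell\ge-1/(2\alpha^2)$.

This proves (7), which can be written $\ddot p\ge\dot p^2/(2p)$ with $p=p_\alpha(\psi-\theta)$. Integrating in $\psi$ and applying the Cauchy–Schwarz inequality gives
$$\ddot W_y\ge\frac{\dot W_y^2}{2W_y}$$
for every sector other than $[0,2a)$.

Let $V$ be the probability of the sector $[0,2a)$, and let $\sum^*$ run over the other sectors. A union bound over its two boundary lines gives $1-V\le2Q(\sqrt3)<0.084$. Hence $1/V<1.1$, and $V/W_y>10$ for every other sector. Put $S=\sum^*\dot W_y^2/W_y$. Since $\dot V=-\sum^*\dot W_y$, Cauchy–Schwarz gives $\dot V^2\le(1-V)S$. Therefore
$$\ddot H={\sum}^*\ddot W_y\ln\frac V{W_y}-S-\frac{\dot V^2}{V}\ge S\Big(\frac{\ln10}2-\frac1V\Big)\ge0.\qquad∎$$

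**Proposition 3.** *Equation (3) holds if $b\ge3$ and $P'\sin^2a\ge5$.*

*Proof.* By Lemma 3, $h(\alpha)=H(\alpha,a)$ is convex on the half-line $\alpha\sin^2a\ge3/2$. Being bounded, it is also nonincreasing there. Let $L$ be its tangent at $P'$. By Lemma 1, it suffices to show that $H(\alpha,\theta)\ge L(\alpha)$ for $\alpha\ge0$ and $0\le\theta\le a$.

If $(\alpha,\theta)\in\mathcal K$, then $H(\alpha,\cdot)$ is convex on $[\theta,a]$. By symmetry its derivative vanishes at $a$. So $H(\alpha,\theta)\ge h(\alpha)\ge L(\alpha)$.

Outside $\mathcal K$, (6) gives $H\ge\chi(3/2)>h_2(0.041)>0.17$. It remains to check that $L(0)<0.17$. Put $\alpha_1=4P'/5$, so that $\alpha_1\sin^2a\ge4$. Then
$$L(0)=5L(\alpha_1)-4L(P')\le5h(\alpha_1).$$
For $1\le k<M/4$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives
$$\alpha_1\sin^2\big((2k+1)a\big)\ge\frac{16}{\pi^2}(2k+1)^2\ge14k .$$
The bound $h_2(q)\le q(1-\ln q)$ gives $\chi(4)<0.0166$. Together with $Q(\sqrt{2x})\le e^{-x}$, it also gives $\chi(x)\le(1+x)e^{-x}$. Pairing the equal terms in (6), we obtain
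$$h(\alpha_1)\le2\chi(4)+2\sum_{k\ge1}(1+14k)e^{-14k}<0.0334 .$$
Thus $L(0)<0.167$. ∎

We collect the results of this section.

**Theorem 1.** *For every $b\ge1$ and $P'>0$, the capacity is $\ln M-\check m(P')$, and a mixture of at most two rotated $2^b$-PSK inputs achieves it. If $b\le2$ or $P'\sin^2(\pi/2^b)\ge5$, then the capacity in bits is*
$$b+\sum_{y=0}^{2^b-1}W_y\Big(P',\frac\pi{2^b}\Big)\log_2W_y\Big(P',\frac\pi{2^b}\Big),$$
*and it is achieved by the equiprobable symbols*
$$X=\sqrt P\,\exp\Big(j\Big(\frac{(2k+1)\pi}{2^b}-\angle g_{\rm LoS}\Big)\Big),\qquad 0\le k<2^b .$$

*Proof.* Combine Propositions 1–3 with $X=\sigma U/g_{\rm LoS}$. ∎

## IV. Suboptimality of the Bisectors for Fine Quantizers

The second part of Theorem 1 does not extend to all $b$ and $P'$. Since $\mathrm{PSK}(P',0)$ is an admissible input, (3) requires $\Delta_M(P')\ge0$, where
$$\Delta_M(\alpha)=H(\alpha,0)-H(\alpha,a).$$
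We show that, for large $M$, the sign of $\Delta_M$ oscillates at a frequency set by a complex zero of $p_\alpha$. This section does not use Section III.

### A. Complex zeros of the phase density

**Lemma 4.** *The function $G$ has a zero. If $G(z)=0$, then $G(\bar z)=0$, $G(-\bar z)\ne0$ and $zG'(z)=-1$. Moreover, $z$ is neither real nor purely imaginary.*

*Proof.* By (5), $|G(z)|\le G(|z|)\le1+2\sqrt\pi|z|e^{|z|^2}$, so $G$ has finite order. By Hadamard's theorem [9], a zero-free entire function of finite order equals $e^{q}$ for a polynomial $q$. If $G=e^q$, then (4) shows that $e^{-q}=1+2z^2-zq'$ is a polynomial. Then $G$ is constant, which contradicts (5).

Since $G>0$ on $\mathbb R$, its zeros are nonreal and come in conjugate pairs. If $G(z)=0$, then (5) at $\bar z$ gives $G(-\bar z)\ne0$. In particular, $z\ne-\bar z$. The value of $zG'(z)$ follows from (4). ∎

Let $\mathcal Z$ be the set of zeros of $G$ in the lower half-plane. It is nonempty and countable. The map
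$$\cos(\xi+j\eta)=\cos\xi\cosh\eta-j\sin\xi\sinh\eta \tag{8}$$
sends the half-strip $0<\xi<\pi$, $\eta>0$ conformally onto the lower half-plane. For $z\in\mathcal Z$ and $\alpha>0$, let $\zeta_z(\alpha)=\xi_z(\alpha)+j\eta_z(\alpha)$ be the solution of $\sqrt\alpha\cos\zeta=z$ in this half-strip. Modulo $2\pi$, the zeros of $p_\alpha$ in the upper half-plane are exactly the points $\zeta_z(\alpha)$ and $-\overline{\zeta_z(\alpha)}$.

**Lemma 5.** *These zeros have the following properties.*

*(i) They are simple, and $p_\alpha'(\zeta_z)=e^{-\alpha}\tan\zeta_z\ne0$.*

*(ii) The derivative of $\xi_z(\alpha)$ never vanishes.*

*(iii) For all $\alpha>0$ outside a countable set $\mathcal E$, exactly one $z\in\mathcal Z$ minimizes $\eta_z(\alpha)$.*

*Proof.* Part (i) follows from the chain rule and $zG'(z)=-1$.

For (ii), differentiating $\sqrt\alpha\cos\zeta_z=z$ gives $d\zeta_z/d\alpha=\cot\zeta_z/(2\alpha)$. Its real part is
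$$\frac{\sin\xi_z\cos\xi_z}{2\alpha|\sin\zeta_z|^2}.$$
This is nonzero by (8), because $z$ lies on neither axis.

For (iii), a minimizer exists because $p_\alpha$ has finitely many zeros modulo $2\pi$ in each strip of bounded height. By (8), if $\eta_z(\alpha)=\eta$, then the point $(v,w)=\big((\operatorname{Re}z)^2,(\operatorname{Im}z)^2\big)$ lies on the line
$$\frac{v}{\alpha\cosh^2\eta}+\frac{w}{\alpha\sinh^2\eta}=1 .$$
Distinct elements of $\mathcal Z$ give distinct points, since $-\bar z\notin\mathcal Z$. If two of them have the same $\eta$, their points determine this line. They therefore determine both denominators, whose difference is $\alpha$. So each of the countably many pairs can tie for at most one value of $\alpha$. ∎

### B. Asymptotics of the entropy difference

**Proposition 4.** *Let $\alpha_0>0$ lie outside $\mathcal E$, let $z$ minimize $\eta_z(\alpha_0)$, and put $\zeta_0=\zeta_z(\alpha_0)$. Let $\alpha_M\to\alpha_0$ as $M=2^b\to\infty$, and write $\zeta=\xi+j\eta=\zeta_z(\alpha_M)$. Then*
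$$\Delta_M(\alpha_M)=\frac{8e^{-\alpha_0-M\eta}}{M^2}\Big(\operatorname{Im}\big(e^{jM\xi}\tan\zeta_0\big)+o(1)\Big). \tag{9}$$

*Proof.* Take $\alpha=\alpha_M$ in the definition of $F$. Throughout, $M$ is large, zeros are counted modulo $2\pi$, and implied constants do not depend on $M$. Put $\eta_0=\operatorname{Im}\zeta_0$. Fix $T>\eta_0$ such that $\zeta_0$ and $-\bar\zeta_0$ are the only zeros of $p_{\alpha_0}$ with $0\le\operatorname{Im}\phi\le T$.

*Step 1: the zeros of $F$.* The function $F$ is entire, even, $2\pi$-periodic and positive on $\mathbb R$. Since the average in (2) is symmetric, $F-p_{\alpha_M}=O(M^{-2})$ on each fixed horizontal strip. In particular, $F\to p_{\alpha_0}$ and $F'\to p'_{\alpha_0}$ uniformly on such strips.

By Rouché's theorem, $F$ has exactly two zeros with $0\le\operatorname{Im}\phi\le T$. They are simple and have the form $\omega$ and $-\bar\omega$, where $\omega\to\zeta_0$. We have both $F(\zeta)=O(M^{-2})$ and $F(\zeta)=(\zeta-\omega)\big(p'_{\alpha_0}(\zeta_0)+o(1)\big)$. Lemma 5(i) then gives
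$$\omega=\zeta+O(M^{-2}),\qquad F'(\omega)=e^{-\alpha_0}\tan\zeta_0+o(1). \tag{10}$$

*Step 2: reduction to one Fourier coefficient.* Put
$$c_n=c_{-n}=\frac1{2\pi}\int_{-\pi}^{\pi}F(\phi)\ln F(\phi)\,e^{jn\phi}\,d\phi .$$
By (2), $\ln M-H(\alpha_M,\theta)$ is the average of $F\ln F$ over $M$ equally spaced points. This average retains only the frequencies divisible by $M$. Since $M$ is even,
$$\ln M-H(\alpha_M,\theta)=\sum_{k\in\mathbb Z}c_{kM}\,e^{jkM(\theta-a)} .$$
Taking $\theta=a$ and $\theta=0$ gives $\Delta_M(\alpha_M)=4(c_M+c_{3M}+c_{5M}+\cdots)$.

On the strip $|\operatorname{Im}\phi|\le\eta_0/2$, $F$ has no zeros and $F'/F=O(1)$. So $F\ln F$ extends to a periodic analytic function there, bounded uniformly in $M$. Shifting the contour gives $c_n=O(e^{-|n|\eta_0/2})$. Hence
$$\Delta_M(\alpha_M)=4c_M+O(e^{-3M\eta_0/2}). \tag{11}$$

*Step 3: a periodic antiderivative.* Write $F(\phi)=\sum_kf_ke^{jk\phi}$. The $f_k$ are real, and a contour shift gives $f_k=O(e^{-(T+1)|k|})$. The average in (2) multiplies the $k$th coefficient of $p_\alpha$ by $\sin(ka)/(ka)$, so $f_{-M}=0$. Thus $F(\phi)e^{jM\phi}$ has the periodic entire antiderivative
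$$A(\phi)=\sum_{k\ne-M}\frac{f_k\,e^{j(k+M)\phi}}{j(k+M)},$$
which satisfies $A(-\bar\phi)=-\overline{A(\phi)}$. For $k\ne-M$,
$$\frac1{k+M}=\frac1M-\frac k{M^2}+\frac{k^2}{M^2(k+M)},\qquad \frac1{|k+M|}\le\frac{1+|k|}{M}.$$
Consequently, uniformly for $0\le\operatorname{Im}\phi\le T$,
$$A(\phi)=e^{jM\phi}\Big(\frac{F(\phi)}{jM}+\frac{F'(\phi)}{M^2}+O(M^{-3})\Big). \tag{12}$$

*Step 4: residues.* Integration by parts removes the logarithm:
$$c_M=-\frac1{2\pi}\int_{-\pi}^{\pi}A(\phi)\frac{F'(\phi)}{F(\phi)}\,d\phi .$$
Move the contour to $\operatorname{Im}\phi=T$, where the integrand is $O(e^{-MT})$. The vertical sides cancel by periodicity. The two poles crossed have residues $A(\omega)$ and $-\overline{A(\omega)}$, so
$$c_M=2\operatorname{Im}A(\omega)+O(e^{-MT}).$$
Since $F(\omega)=0$, (10) and (12) give
$$A(\omega)=M^{-2}e^{jM\zeta}\big(e^{-\alpha_0}\tan\zeta_0+o(1)\big).$$
Finally, $\eta\to\eta_0$, so both $e^{-MT}$ and $e^{-3M\eta_0/2}$ are $o(M^{-2}e^{-M\eta})$. Substitution in (11) proves (9). ∎

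### C. Failure of the capacity formula

**Theorem 2.** *The boundary-aligned input $\mathrm{PSK}(P',0)$ has a strictly higher rate than the bisector-aligned input $\mathrm{PSK}(P',a)$, and hence (3) is false, in each of the following situations.*

*(i) Given any nonempty open interval $J\subset(0,\infty)$, this happens for every sufficiently large $b$ at some $P'\in J$.*

*(ii) For Lebesgue-almost every $P'>0$, this happens for a set of integers $b$ of natural density $1/2$.*

*Proof.* For (i), choose $\alpha_0\in J\setminus\mathcal E$, and take $z$ and $\zeta_0$ as in Proposition 4. There is a real number $\xi_M$ within $\pi/M$ of $\xi_z(\alpha_0)$ such that
$$e^{jM\xi_M}\tan\zeta_0=-j|\tan\zeta_0| .$$
By Lemma 5(ii), $\xi_z$ has a continuous local inverse. So for large $M$ we have $\xi_M=\xi_z(\alpha_M)$ with $\alpha_M\to\alpha_0$. The bracket in (9) then tends to $-|\tan\zeta_0|<0$. Thus $\alpha_M\in J$ and $\Delta_M(\alpha_M)<0$ for all large $b$.

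For (ii), we use Borel's normal number theorem in the following form [10, Ch. 1]: for almost every real $\xi$, the sequence $(2^b\xi)_{b\ge1}$ is equidistributed modulo $2\pi$. By Lemma 5(ii), the preimage of a null set under each $\xi_z$ is null. Since $\mathcal Z$ and $\mathcal E$ are countable, almost every $P'$ lies outside $\mathcal E$ and makes $(2^b\xi_z(P'))_{b\ge1}$ equidistributed for every $z\in\mathcal Z$. Apply (9) with $\alpha_M=\alpha_0=P'$. The sign of $\Delta_M(P')$ is that of
$$\sin\big(2^b\xi_z(P')+\arg\tan\zeta_0\big)+o(1),$$
which is negative on a set of $b$ of density $1/2$. ∎

The step of [5] that Theorem 2 contradicts is its Proposition 3, which places the minimizer of $H(P',\cdot)$ on the bisectors. Both $\theta=0$ and $\theta=a$ are stationary by symmetry, so a first-order condition alone cannot decide between them.

*Remark (an illustration, not used in any proof).* Up to a quarter turn, the zeros of $G$ are those of the derivative of $e^{-z^2}\operatorname{erfc}(-jz)$, which are tabulated in [11]. With $z\approx1.2252-2.5471j$, the leading term of (9) at $P'=1$ and $b=6$ is about $-8\times10^{-53}$ nats. We have not bounded the error term at this value of $b$, so this is not a certified instance. It does indicate why ordinary numerical rate comparisons would miss the effect.

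## V. Conclusion

Bisector-aligned $2^b$-PSK does not achieve the capacity of the phase-quantized Gaussian channel for all $b$ and $P'$. It does so when $b\le2$ or $P'\sin^2(\pi/2^b)\ge5$, and a mixture of at most two PSK inputs is always optimal. The improvement we exhibit is too small to matter in practice, but it rules out (3) as a general identity. We have not determined the smallest $b$ for which (3) fails, and in particular we have not settled $b=3$ below the SNR threshold. We also leave open whether a single PSK input, with a rotation depending on $b$ and $P'$, always suffices.

## References

[1] J. Singh and U. Madhow, "Phase-quantized block noncoherent communication," *IEEE Trans. Commun.*, vol. 61, no. 7, pp. 2828–2839, 2013.

[2] J. Singh, O. Dabeer, and U. Madhow, "On the limits of communication with low-precision analog-to-digital conversion at the receiver," *IEEE Trans. Commun.*, vol. 57, no. 12, pp. 3629–3639, 2009.

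[3] S. Krone and G. Fettweis, "Fading channels with 1-bit output quantization: Optimal modulation, ergodic capacity and outage probability," in *Proc. IEEE Inf. Theory Workshop*, 2010.

[4] M. C. Gursoy, "On the low-SNR capacity of phase-shift keying with hard-decision detection," arXiv:0705.0124, 2007.

[5] N. I. Bernardo, J. Zhu, and J. Evans, "Is phase shift keying optimal for channels with phase-quantized output?" arXiv:2101.09896, 2021.

[6] N. I. Bernardo, J. Zhu, and J. Evans, "On the capacity-achieving input of channels with phase quantization," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2106.11007.

[7] H. Witsenhausen, "Some aspects of convexity useful in information theory," *IEEE Trans. Inf. Theory*, vol. 26, no. 3, pp. 265–271, 1980.

[8] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, vol. 56, no. 3, pp. 385–458, 2014.

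[9] E. M. Stein and R. Shakarchi, *Complex Analysis*. Princeton University Press, 2003.

[10] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[11] H. E. Fettis, J. C. Caslin, and K. R. Cramer, "Saddle points of the complementary error function," *Math. Comp.*, vol. 27, pp. 409–412, 1973.
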